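\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ind}[1]{\mathrm{I}\{#1\}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}{\mathrm{ipcw}}
\newcommand{\sco}{\mathrm{sc}}

\title{Tie weights without a copula: self-consistent win statistics and their worst-case efficiency under independent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricted win statistics compare two patients on a nonfatal event only if both survive to the restriction time, and censoring often hides whether they did. Conditional tie weighting keeps such pairs, with weights computed from a copula model. We ask what happens when the weights are taken from the estimate itself, and how much precision can be lost by keeping the pairs. We assume independent censoring within arms, continuous event times and positivity. The resulting self-consistent estimator has a closed form, needs no outcome model or tuning parameter, and is consistent and asymptotically normal for any number of components. We compare its asymptotic variance with that of inverse probability of censoring weighting (IPCW) with Kaplan--Meier weights. The variance is never larger under a positive dependence condition that covers all shared frailty models, and with two components this condition is necessary for such a guarantee. Under arbitrary dependence the variance ratio is at most $\omega^2=1.439\ldots$, where $\omega\tanh\omega=1$, and this constant is sharp. When the arms have the same outcome distribution, the ratio is at most $20-6\pi=1.150\ldots$. Under the same assumptions, conditional tie weighting with known tie probabilities has no finite worst-case ratio.
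\end{abstract}

\section{Introduction}\label{sec:intro}

Many cardiovascular trials rank their outcomes, with death first and nonfatal events after it. Treated and control patients are then compared in pairs, and the results are summarized by the win ratio, the net benefit or the win odds \citep{buyse2010,pocock2012}. Fixing a restriction time makes these summaries independent of the pattern of follow-up \citep{oakes2016,mao2024}. They can then be estimated by inverse probability of censoring weighting (IPCW) \citep{cui2025,parner2025}.

IPCW uses a hospitalization comparison only when both patients are known to be alive at the restriction time. \citet{fang2026a} showed how much this leaves out. In their revised analysis of the HF-ACTION trial at four years, 58.3\% of pairs have an observed hospitalization ordering but an undetermined death comparison. Their conditional tie weighting (CTW) estimator weights an observed ordering by the conditional probability of a tie on death. This probability is the product of a factor for the winner and a factor for the loser, both computed from a copula model. The consistency proof requires that model to be correct, and the gain in precision is established by simulation.

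Other ways of using these pairs also fit the unobserved part of the comparison. \citet{peron2018} use marginal survival curves, and \citet{li2026} use conditional win and loss probabilities. The doubly robust estimator of \citet{fang2026b} remains consistent when its joint outcome model is wrong, provided its censoring model is right. Its efficiency theorem requires all working models to be correct.

The construction of CTW suggests a different route. The winner's factor is a ratio of two values of a joint survival function, and the weighted winners themselves estimate that function. Can the estimator supply its own tie probabilities? If it does, is keeping the censored pairs always better than discarding them, and how much worse can it be?

We answer these questions for independent censoring within arms, under continuity and positivity conditions. The self-consistent solution fits one Kaplan--Meier curve for each position in the clinical ranking. The loser's factor and the copula both drop out. The efficiency of this estimator relative to IPCW is
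\begin{itemize}
\item at least $1$, for every treatment effect, if interim and final ranks are positively quadrant dependent among survivors (Theorem~\ref{thm:pd});
\item at least $1/\omega^2=0.694\ldots$ for every dependence structure and treatment effect, and this is sharp (Theorem~\ref{thm:sharp});
\item at least $1/(20-6\pi)=0.869\ldots$ for every dependence structure when the arms have the same outcome distribution, and this is within 1\% of the best constant (Theorem~\ref{thm:null}).
\end{itemize}
None of the bounds depends on the number of components or the amount of censoring.

The ingredients of the estimator are classical. Self-consistency is due to \citet{efron1967}, who used it to estimate a win probability for one endpoint. At a fixed position in the ranking, our curve is a product-limit estimator of a joint survival probability along a path \citep{campbell1982,tsai1998}, closely related to the landmark estimator of \citet{deuna2015}. Differences of Kaplan--Meier curves were used by \citet{pepe1991} and, for time in favor of treatment, by \citet{mao2023}. \citet{liu2026} reduce a two-level hierarchy to one score, in a setting where the second endpoint is seen only at the horizon. Our contribution is the resulting win estimator and its efficiency theory, which is in the spirit of \citet{hodges1956}. Each curve separately is at least as precise as its IPCW counterpart. This does not settle the comparison, because a win statistic averages a continuum of curves whose covariances can increase.

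\section{Self-consistent tie weighting for restricted win statistics}\label{sec:method}

\subsection{Restricted win estimands}

Arm $a=1$ (treatment) and arm $a=0$ (control) contain $n_1$ and $n_0$ patients, and $n=n_1+n_0$. A patient has event times $T_1,\dots,T_Q\in(0,\infty]$ in decreasing order of priority, where $T_1$ is death. Nonfatal times after death may be latent or infinite, since they never enter the analysis. All components are censored at a common time $C$. We write $P_a$ for probability in arm $a$ and $G_a(u)=P_a(C>u)$.

Fix a restriction time $\tau$. For $0\le u\le\tau$, define the patient's \emph{standing} at time $u$ by
\[
V(u)=\min\{(q-1)\tau+T_q:\ T_q\le u\},\qquad \min\emptyset=\infty .
\]
It records the most serious event so far and its time, and it can only decrease with $u$. Write $V=V(\tau)$. With continuous event times, patient $i$ beats patient $j$ at horizon $\tau$ exactly when $V_i>V_j$, almost surely. For a threshold $z=(q-1)\tau+t$ with $0\le t\le\tau$,
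\begin{equation}\label{eq:orthant}
\{V(u)>z\}=\{T_1>u,\dots,T_{q-1}>u,\ T_q>t\wedge u\}.
\end{equation}
For $0\le z\le Q\tau$, let $S_a(u,z)=P_a\{V(u)>z\}$, $S_a(z)=S_a(\tau,z)$ and $F_a=1-S_a$. Let $\theta_a=S_a(Q\tau)$ be the probability of no event by $\tau$. The win and loss probabilities are
\begin{equation}\label{eq:pi}
\pi_t=-\int_{(0,Q\tau]}S_1(z)\dee S_0(z),\qquad
\pi_c=-\int_{(0,Q\tau]}S_0(z)\dee S_1(z).
\end{equation}
A \emph{win summary} is a parameter $\Delta=g(\pi_t,\pi_c)$, where $g$ is continuously differentiable near the true value and has gradient $(\alpha,-\beta)$ there, with $\alpha,\beta\ge0$. Examples are the net benefit $\pi_t-\pi_c$, the win ratio $\pi_t/\pi_c$, the win odds $(1+\pi_t-\pi_c)/(1-\pi_t+\pi_c)$, and the logarithms of the last two, whenever they are finite.

\subsection{The IPCW and CTW estimators}

Let $\widehat G_a$ be the Kaplan--Meier estimator of $G_a$, with follow-up ended by death. The IPCW estimator of \citet{cui2025} with these weights is obtained by substituting into \eqref{eq:pi} the function
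\[
\widehat S_a^{\ip}(z)=\frac1{n_a}\sum_{i=1}^{n_a}\frac{\Ind{V_i>z,\ C_i>z\wedge\tau}}{\widehat G_a(z\wedge\tau)} .
\]

CTW treats the death comparison in the same way. Suppose that treated patient $i$ is seen to beat control patient $j$ on component $q\ge2$ at time $t$, and that neither has an observed event of higher priority. With $z=(q-1)\tau+t$, the pair receives weight
\[
\frac{R_1^{>}(C_i\wedge\tau,z)\,R_0^{=}(C_j\wedge\tau,z)}{\widehat G_1(t)\,\widehat G_0(t)},
\qquad
R_a^{>}(u,z)=\frac{S_a(\tau,z)}{S_a(u,z)},\quad
R_a^{=}(u,z)=\frac{\partial_zS_a(\tau,z)}{\partial_zS_a(u,z)} .
\]
Losses are weighted symmetrically. The loser's factor $R^=$ conditions on an exact event time, so estimating it calls for a model or for smoothing.

\subsection{Self-consistent tie weighting}

By \eqref{eq:pi} it is enough to estimate $S_1$ and $S_0$. This requires only the winner's factor, since the losers can be recovered by differencing in $z$. We apply the winner's factor also to patients censored before $t$, which removes the censoring weight. Asking that the weights be ratios of the function they produce gives
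\begin{equation}\label{eq:self}
\widehat S_a(v,z)=\frac1{n_a}\sum_{i=1}^{n_a}\Ind{V_i(C_i\wedge v)>z}\,
\frac{\widehat S_a(v,z)}{\widehat S_a(C_i\wedge v,z)},\qquad 0\le v\le\tau .
\end{equation}
Let $\zeta_i(z)=\inf\{u\le\tau:V_i(u)\le z\}$, with $\inf\emptyset=\infty$, be the time at which the standing falls to $z$ or below. For each $z$, \eqref{eq:self} is Efron's equation for this exit time. Put
\[
N_i(u,z)=\Ind{\zeta_i(z)\le u\wedge C_i},\qquad Y_i(u,z)=\Ind{\zeta_i(z)\wedge C_i\ge u}.
\]
Let $\bar N_a$ and $\bar Y_a$ be their arm averages, and let $\widehat\Lambda_a(\mathrm du,z)=\bar N_a(\mathrm du,z)/\bar Y_a(u,z)$.

\begin{proposition}\label{prop:sc}
Suppose that some patient in arm $a$ is followed without any event through $\tau$, and that no event time equals a censoring time. Then the only positive solution of \eqref{eq:self} is
\[
\widehat S_a(v,z)=\prod_{u\le v}\{1-\widehat\Lambda_a(\mathrm du,z)\}.
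\]
\end{proposition}

The \emph{self-consistent estimator} substitutes $\widehat S_a^{\sco}(z)=\widehat S_a(\tau,z)$ into \eqref{eq:pi}:
\begin{equation}\label{eq:est}
\widehat\pi_t^{\sco}=\sum_z\widehat S_1^{\sco}(z)\bigl\{\widehat S_0^{\sco}(z-)-\widehat S_0^{\sco}(z)\bigr\},
\end{equation}
and symmetrically for $\widehat\pi_c^{\sco}$. The sum has one term for each observed control event. For example, when $Q=2$, $\widehat S_a^{\sco}(\tau+t)$ is the Kaplan--Meier estimate at $\tau$ for the endpoint ``death at any time, or hospitalization by time $t$''.

The death part of \eqref{eq:est} equals that of IPCW, and without censoring \eqref{eq:est} is the usual U-statistic. Summation by parts shows that $\widehat\pi_t^{\sco}$, $\widehat\pi_c^{\sco}$ and the tie estimate $\widehat S_1^{\sco}(Q\tau)\widehat S_0^{\sco}(Q\tau)$ add to one when the arms share no event time. The function $\widehat S_a^{\sco}$ need not be monotone in a finite sample, so individual terms of \eqref{eq:est} can be negative. The theory below allows for this.

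\section{Asymptotic properties}\label{sec:asymp}

We keep $Q$ and $\tau$ fixed and assume the following throughout.
\begin{enumerate}
\item[(A1)] Patients are independent, and identically distributed within arms, and $n_a/n\to\rho_a\in(0,1)$.
\item[(A2)] In each arm, $C$ is independent of $(T_1,\dots,T_Q)$. The function $G_a$ is continuous on $[0,\tau]$, with $G_a(0)=1$ and $G_a(\tau)>0$.
\item[(A3)] In each arm, no $T_q$ has an atom in $[0,\tau]$, and $\theta_a>0$.
\end{enumerate}
Censoring may differ between the arms. The dependence among components is unrestricted, and densities need not exist.

For a given win summary, define nonnegative measures on $(0,Q\tau]$ by
\begin{equation}\label{eq:m}
m_1=(\alpha+\beta)F_0+\beta\theta_0\,\delta_{Q\tau},\qquad
m_0=(\alpha+\beta)F_1+\alpha\theta_1\,\delta_{Q\tau},
\end{equation}
where $\delta_{Q\tau}$ is a unit point mass. A patient in arm $a$ has the score $X_a=\int\Ind{V>z}\,m_a(\mathrm dz)$, which is nondecreasing in $V$. Write $P_{a,u}=P_a(\,\cdot\mid T_1>u)$. For $z\le z'$ let
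\begin{align*}
k^{\ip}_{a,u}(z,z')&=P_{a,u}(V>z')\,P_{a,u}(V\le z),\\
k^{\sco}_{a,u}(z,z')&=P_{a,u}(V>z')\,P_{a,u}\{V\le z\mid V(u)>z'\},
\end{align*}
and extend both kernels by symmetry.

To estimate the variance, let $\widehat m_a$ be the plug-in version of \eqref{eq:m} and set
\[
\widehat\varphi_{ai}(z)=-\widehat S_a^{\sco}(z)\int_0^\tau\frac{N_i(\mathrm du,z)-Y_i(u,z)\widehat\Lambda_a(\mathrm du,z)}{\bar Y_a(u,z)},
\qquad
\widehat\sigma^2_{\sco}=\sum_{a=0}^1\frac{n}{n_a^2}\sum_{i=1}^{n_a}\Bigl(\int\widehat\varphi_{ai}\dee\widehat m_a\Bigr)^2 .
\]

\begin{theorem}\label{thm:clt}
Under (A1)--(A3), for every win summary and $\nu\in\{\ip,\sco\}$, $\sqrt n(\widehat\Delta^\nu-\Delta)$ converges in distribution to $\mathcal N(0,\sigma^2_\nu)$, where
\begin{align}
\sigma_\nu^2&=\sum_{a=0}^1\frac1{\rho_a}\Bigl[\Var(X_a)+\int_0^\tau\Gamma_a^\nu(u)\dee\{1/G_a(u)\}\Bigr],\label{eq:var}\\
\Gamma_a^\nu(u)&=P_a(T_1>u)\iint k^\nu_{a,u}(z,z')\,m_a(\mathrm dz)\,m_a(\mathrm dz').\label{eq:Gamma}
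\end{align}
Moreover, $\widehat\sigma^2_{\sco}\to\sigma^2_{\sco}$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:clt}. The first term in \eqref{eq:var} is the variance without censoring, and $\Gamma_a^\nu(u)$ is the cost of censoring at time $u$. The two kernels differ in one conditioning event. In effect, IPCW replaces a censored patient by anyone still alive, whereas the curve for threshold $z'$ uses only patients who still stand above $z'$.

\section{Efficiency relative to IPCW}\label{sec:eff}

\subsection{Positive dependence}

Consider the following condition, which is positive quadrant dependence \citep{lehmann1966} of the interim and final standings among survivors:
\begin{equation}\tag{PD}\label{eq:PD}
P_{a,u}\{V>z\mid V(u)>z'\}\ge P_{a,u}(V>z)\qquad\text{for all }u<\tau\text{ and }z,z'\in[0,Q\tau].
\end{equation}

\begin{theorem}\label{thm:pd}
Assume (A1)--(A3).
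\begin{enumerate}
\item[(a)] If \eqref{eq:PD} holds in both arms, then $\sigma^2_{\sco}\le\sigma^2_{\ip}$ for every win summary.
\item[(b)] Let $Q=2$, and fix a treatment distribution that violates \eqref{eq:PD}. There are censoring distributions and a control distribution satisfying \eqref{eq:PD} such that $\sigma^2_{\sco}>\sigma^2_{\ip}$ for the net benefit.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:pd}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] For $Q=2$, \eqref{eq:PD} is equivalent to
\begin{equation}\label{eq:rti}
P_a(T_1>v\mid T_1>u,\,T_2>t)\ge P_a(T_1>v\mid T_1>u),\qquad 0\le t\le u\le v\le\tau .
\end{equation}
It holds if the survival copula is concave in its first argument.
\item[(b)] For any $Q$, \eqref{eq:PD} holds if the logarithm of the joint survival function is supermodular on $[0,\tau]^Q$. This includes all shared frailty models.
\item[(c)] If the components are independent in each arm, then $\sigma^2_{\sco}$ equals the efficiency bound of the model that leaves the outcome distributions unspecified.
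\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app:pd}. Inequality \eqref{eq:rti} says that a survivor who has avoided hospitalization has at least the average survivor's prognosis. The Gumbel--Hougaard, Clayton, Frank and Plackett copulas with positive association are concave in each argument \citep[Section~5.1]{joe1997}. Thus one estimator is consistent, and at least as efficient as IPCW, under all four families considered by \citet{fang2026a}, with any margins.

The gain has no upper limit. Suppose that there are no deaths, that all nonfatal events precede all censoring, and that $G_1=G_0=G$. Then $k^{\sco}$ vanishes at the censoring times, and $\sigma^2_{\ip}=\sigma^2_{\sco}/G(\tau)$.

\subsection{Arbitrary dependence}

The possible loss, in contrast, is bounded by a universal constant. Let $\omega=1.19967\ldots$ be the positive root of $\omega\tanh\omega=1$, and put $\kappa=\omega^2=1.43922\ldots$.

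\begin{theorem}\label{thm:sharp}
Under (A1)--(A3), for every $Q$ and every win summary,
\[
\sigma^2_{\sco}\le\kappa\,\sigma^2_{\ip}.
\]
No smaller constant is valid under these conditions, even for the net benefit with $Q=2$.
\end{theorem}

The proof in Appendix~\ref{app:sharp} reduces the bound to an inequality for a single random variable. The examples that approach $\kappa$ have heavy censoring in one arm, in which only patients who were never hospitalized die. They also have very different outcome distributions in the two arms. When those distributions coincide, the scores are ranks and the bound improves.

\begin{theorem}\label{thm:null}
Assume (A1)--(A3), and suppose that the arms have the same outcome distribution, with $\theta_1<1$. For every $Q$ and for the net benefit, win ratio and win odds,
\[
\sigma^2_{\sco}\le(20-6\pi)\,\sigma^2_{\ip},\qquad 20-6\pi=1.1504\ldots .
\]
The constant cannot be replaced by $1.142$, even with $Q=2$ and $G_1=G_0$.
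\end{theorem}

Knowing the copula and its margins does not give CTW a guarantee like Theorem~\ref{thm:pd} or Theorem~\ref{thm:sharp}.

\begin{proposition}\label{prop:ctw}
Let $Q=2$, and compute CTW with Kaplan--Meier censoring weights and the true $R^>$ and $R^=$. For the net benefit, the ratio of its asymptotic variance to $\sigma^2_{\ip}$ is unbounded over distributions satisfying (A1)--(A3) and \eqref{eq:PD}.
\end{proposition}

These two results are proved in Appendices~\ref{app:null} and~\ref{app:ctw}. The example behind Proposition~\ref{prop:ctw} is extreme, and it does not satisfy the lower bound on subdensities that \citet{fang2026a} impose. It exploits the fact that CTW improves the hospitalization component while leaving the death component unchanged, so errors that cancel under IPCW no longer cancel.

\section{Numerical illustration}\label{sec:num}

Suppose that both arms have independent components, with $D(u)=P_a(T_1>u)$ and $H(u)=P_a(T_2>u)$, and a common censoring distribution. Put $\theta=D(\tau)H(\tau)$. For the net benefit, $\Var(X_a)=(1-\theta^3)/3$, and
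\[
\Gamma^{\ip}_a(u)=\frac{D(u)^3-\theta^3}{3},\qquad
\Gamma^{\ip}_a(u)-\Gamma^{\sco}_a(u)=\frac{D(\tau)^4\{1-H(u)^3\}}{3D(u)} .
\]
The first formula is derived in Appendix~\ref{app:null}. By the proof of Proposition~\ref{prop:pd}(c), the difference is $D(u)$ times the variance among survivors of the conditional mean of $X_a$ given the history to $u$. Up to an additive constant, that mean is $D(\tau)^2/D(u)$ times the patient's net win probability on hospitalization at $u$, which has variance $\{1-H(u)^3\}/3$.

Table~\ref{tab:re} evaluates \eqref{eq:var} for exponential event and censoring times. With Kaplan--Meier weights, weak dependence and the longest horizon, the first version of \citet{fang2026a} reports simulated efficiencies for CTW from $1.10$ to $1.81$ as censoring rises from 20\% to 80\%. Their design differs from ours, so the comparison shows only that the gains are of similar size.

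\begin{table}[ht]
\centering
\caption{Asymptotic relative efficiency for $D(\tau)=0.8$ and $H(\tau)=0.35$.}\label{tab:re}
\begin{tabular}{lcccc}
\toprule
$G(\tau)$ & 0.8 & 0.6 & 0.4 & 0.2\\
\midrule
$\sigma^2_{\ip}/\sigma^2_{\sco}$ & 1.08 & 1.19 & 1.37 & 1.75\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Under independent censoring, pairs with censoring-induced ties can be used without modeling the dependence among components. The dependence then affects precision only. Positive dependence guarantees that nothing is lost relative to IPCW. No dependence structure can increase the asymptotic standard error by more than 20\%, or by more than 7.3\% when the outcome distributions are equal.

Condition (A2) is stronger than the covariate-dependent censoring allowed by \citet{fang2026a}. If (A2) and (A3) hold within finitely many baseline strata, the curves can be estimated by stratum and averaged with the sample proportions. The integral in \eqref{eq:var} becomes an average of stratum-specific integrals. The proofs of Theorem~\ref{thm:pd}(a) and of the upper bound in Theorem~\ref{thm:sharp} apply to any nonnegative $m_a$, so both results carry over, with \eqref{eq:PD} imposed within strata. We do not treat continuous covariates or equivalence margins.

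Under dependence the estimator need not attain the efficiency bound. Augmentation with a correct outcome model \citep{fang2026b} or with estimated regression coefficients \citep{bang2000} can then do better. Our comparisons concern overall win summaries and do not cover component-specific probabilities. They are also asymptotic: we have not studied finite samples, where the small risk sets at the top of a long hierarchy may matter. Finally, the best constant in Theorem~\ref{thm:null} lies between $1.142$ and $1.151$, and we have not determined it exactly.

\begin{thebibliography}{99}
\bibitem[Bang and Tsiatis(2000)]{bang2000} Bang, H. and Tsiatis, A. A. (2000). Estimating medical costs with censored data. \emph{Biometrika}, 87, 329--343.
\bibitem[Buyse(2010)]{buyse2010} Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statistics in Medicine}, 29, 3245--3257.
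\bibitem[Campbell and F\"oldes(1982)]{campbell1982} Campbell, G. and F\"oldes, A. (1982). Large-sample properties of nonparametric bivariate estimators with censored data. In \emph{Nonparametric Statistical Inference}. North-Holland.
\bibitem[Cui et~al.(2025)]{cui2025} Cui, Y. et al. (2025). An IPCW adjusted win statistics approach in clinical trials incorporating equivalence margins to define ties. Preprint.
\bibitem[de U\~na-\'Alvarez and Meira-Machado(2015)]{deuna2015} de U\~na-\'Alvarez, J. and Meira-Machado, L. (2015). Nonparametric estimation of transition probabilities in the non-Markov illness-death model: a comparative study. \emph{Biometrics}, 71, 364--375.
\bibitem[Efron(1967)]{efron1967} Efron, B. (1967). The two sample problem with censored data. \emph{Proceedings of the Fifth Berkeley Symposium}, 4, 831--853.
\bibitem[Fang and Li(2026a)]{fang2026a} Fang, X. and Li, F. (2026a). Making censored pairs count: conditional tie weighting for win statistics with composite survival endpoints. arXiv:2605.26507, May 2026; revised December 2026.
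\bibitem[Fang and Li(2026b)]{fang2026b} Fang, X. and Li, F. (2026b). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.
\bibitem[Gill(1980)]{gill1980} Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematisch Centrum.
\bibitem[Hodges and Lehmann(1956)]{hodges1956} Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Annals of Mathematical Statistics}, 27, 324--335.
\bibitem[Joe(1997)]{joe1997} Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman and Hall.
\bibitem[Lehmann(1966)]{lehmann1966} Lehmann, E. L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics}, 37, 1137--1153.
\bibitem[Li et~al.(2026)]{li2026} Li, L., Lei, J. and Dong, Y. (2026). Probabilistic win ratio method for hierarchical composite endpoints with coarsened outcomes. arXiv:2606.07762.
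\bibitem[Liu et~al.(2026)]{liu2026} Liu, Y., Barnhart, H., O'Brien, S., Lokhnygina, Y. and Matsouaka, R. A. (2026). Estimation and inference of the win ratio for two hierarchical endpoints subject to censoring and missing data. arXiv:2602.13533.
\bibitem[Mao(2023)]{mao2023} Mao, L. (2023). On restricted mean time in favor of treatment. \emph{Biometrics}, 79, 61--72.
\bibitem[Mao(2024)]{mao2024} Mao, L. (2024). Defining estimand for the win ratio: separate the true effect from censoring. \emph{Clinical Trials}, 21, 584--594.
\bibitem[Oakes(2016)]{oakes2016} Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. \emph{Biometrika}, 103, 742--745.
\bibitem[Parner and Overgaard(2025)]{parner2025} Parner, E. T. and Overgaard, M. (2025). Estimation of win, loss probabilities, and win ratio based on right-censored event data. \emph{Scandinavian Journal of Statistics}, 52.
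\bibitem[Pepe(1991)]{pepe1991} Pepe, M. S. (1991). Inference for events with dependent risks in multiple endpoint studies. \emph{Journal of the American Statistical Association}, 86, 770--778.
\bibitem[P\'eron et~al.(2018)]{peron2018} P\'eron, J., Buyse, M., Ozenne, B., Roche, L. and Roy, P. (2018). An extension of generalized pairwise comparisons for prioritized outcomes in the presence of censoring. \emph{Statistical Methods in Medical Research}, 27, 1230--1239.
\bibitem[Pocock et~al.(2012)]{pocock2012} Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{European Heart Journal}, 33, 176--182.
\bibitem[Robins and Rotnitzky(1992)]{robins1992} Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.
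\bibitem[Tsai and Crowley(1998)]{tsai1998} Tsai, W.-Y. and Crowley, J. (1998). A note on nonparametric estimators of the bivariate survival function under univariate censoring. \emph{Biometrika}, 85, 573--580.
\bibitem[van der Laan and Robins(2003)]{vdl2003} van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
\bibitem[van der Vaart and Wellner(1996)]{vw1996} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix

\section{Proofs of Proposition~\ref{prop:sc} and Theorem~\ref{thm:clt}}\label{app:clt}

When working within one arm we drop the subscript $a$, and write $n$ for the arm size and $\Pn$ for the arm average.

\begin{proof}[Proof of Proposition~\ref{prop:sc}]
Fix $z$. For a positive function, \eqref{eq:self} is equivalent to
\[
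n=\frac{\#\{i:\zeta_i(z)>v,\ C_i\ge v\}}{\widehat S(v,z)}+\sum_{i:\,C_i<v\wedge\zeta_i(z)}\frac1{\widehat S(C_i,z)} .
\]
The count is positive, so $\widehat S(v,z)$ is determined by the values at earlier censoring times. This gives uniqueness. For the product-limit estimator the right side equals $n$ at $v=0$ and never changes. At an exit time, the count and $\widehat S$ fall by the same factor. After a censoring time, one term passes from the count to the sum.
\end{proof}

The next lemma is a standard integration-by-parts device.

\begin{lemma}\label{lem:parts}
Let $f_n(u,z)$ and $B_n(u,z)$ be random functions of finite variation in $u$ on a compact interval, with $B_n$ right-continuous and $f_n$ left- or right-continuous. Suppose that, uniformly in $z$, $f_n$ has supremum norm $o_p(1)$ and variation $O_p(1)$, while $B_n$ is $O_p(1)$ and asymptotically uniformly equicontinuous in $u$. Then $\sup_z|\int f_n(u,z)B_n(\mathrm du,z)|=o_p(1)$.
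\end{lemma}

\begin{proof}
Approximate $B_n$ by the step function $B_n^r$ that agrees with it on a regular grid with $r$ cells. Integrating the remainder by parts bounds the integral by
\[
2r\|f_n\|_\infty\|B_n\|_\infty+\|B_n-B_n^r\|_\infty\{2\|f_n\|_\infty+\mathrm{TV}(f_n)\}.
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
With probability tending to one, $\bar Y\ge c:=\theta G(\tau)/2$ for all $(u,z)$. We work on this event.

\emph{Step 1: expansion of the curves.} Define
\[
M^{\sco}(u,z)=\Ind{V(u)>z}\,S(z)/S(u,z).
\]
This process starts at $S(z)$, ends at $\Ind{V>z}$, has constant mean, and has variation at most $2$ in $u$.

By \eqref{eq:orthant}, the indicators $\Ind{V(u\wedge C)>z}$, $N(u,z)$, $Y(u,z)$ and $\Ind{C\le u,\,C<\zeta(z)}$ are built from a bounded number of half-spaces in the event and censoring times. They therefore form VC classes. Also $S(u\wedge C,z)=\max\{S(u,z),S(C\wedge\tau,z)\}\ge\theta$, and the functions $S(C\wedge\tau,z)$ are ordered in $z$. Hence $\{M^{\sco}(u\wedge C,z)\}$ is a bounded Donsker class \citep[Section~2.10]{vw1996}. It is $L_2$-continuous in $(u,z)$ by (A3). Consequently
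\[
B_n(u,z)=\sqrt n\{\Pn M^{\sco}(u\wedge C,z)-S(z)\}
\]
is $O_p(1)$ and asymptotically uniformly equicontinuous.

Let $\widehat G_z(u)=\Pn\Ind{V(u)>z,\,C>u}/\widehat S(u,z)$. This is the Kaplan--Meier estimator of $G$ with follow-up ended at $\zeta(z)$, so it is nonincreasing in $u$. Its negative logarithm is
\[
\int_0^u\frac{\mathrm d\,\Pn\Ind{C\le s,\,C<\zeta(z)}}{\bar Y(s,z)}+O(1/n).
\]
Uniform convergence of the two averages and integration by parts give $\sup_{u,z}|\widehat G_z(u)-G(u)|=o_p(1)$. By definition,
\[
\widehat S(u,z)\,S(z)/S(u,z)=\Pn\bigl[\Ind{C>u}M^{\sco}(u,z)\bigr]/\widehat G_z(u).
\]
The left side is almost surely continuous at censoring times. Between these times, $\widehat G_z$ and the censoring indicators are constant. Integrating over $(0,\tau]$ gives a form of the identity of \citet{gill1980},
\[
\sqrt n\{\widehat S^{\sco}(z)-S(z)\}=\int_0^\tau\frac{B_n(\mathrm du,z)}{\widehat G_z(u-)} .
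\]
Apply Lemma~\ref{lem:parts} with $f_n=1/\widehat G_z(u-)-1/G(u)$. For $\nu=\sco$ we obtain, uniformly in $z$,
\begin{equation}\label{eq:lin}
\widehat S^\nu(z)-S(z)=\Pn\varphi^\nu(z)+o_p(n^{-1/2}),\qquad
\varphi^\nu(z)=\int_{(0,\tau]}\frac{\Ind{C\ge u}}{G(u)}\,M^\nu(\mathrm du,z).
\end{equation}

For $z\le\tau$ the two estimators coincide. For $z>\tau$,
\[
\widehat S^{\ip}(z)=\widehat S^{\sco}(\tau)\,\frac{\Pn\Ind{V>z,\,C>\tau}}{\Pn\Ind{V>\tau,\,C>\tau}} .
\]
With $r=S(z)/S(\tau)$, its influence function is $r\varphi^{\sco}(\tau)+\Ind{C>\tau}(\Ind{V>z}-r\Ind{V>\tau})/G(\tau)$. Thus \eqref{eq:lin} holds for $\nu=\ip$ with
\[
M^{\ip}(u,z)=M^{\sco}(u,z\wedge\tau)\frac{S(z)}{S(z\wedge\tau)}\quad(u<\tau),\qquad M^{\ip}(\tau,z)=\Ind{V>z}.
\]
In both cases $\sqrt n(\widehat S^\nu-S)$ is asymptotically uniformly equicontinuous in $z$. For $\nu=\sco$ this follows by integrating $\int G^{-1}\dee B_n$ by parts, and for $\nu=\ip$ from the ratio above.

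\emph{Step 2: expansion of the win summary.} We first show that $\widehat S^{\sco}$ has variation $O_p(1)$ in $z$. It can jump only at the at most $Qn$ points $(q-1)\tau+T_{qi}$, and almost surely only one patient's exit time changes at each. Write $\widehat S^{\sco}(z)$ as the product of $1-1/\{n\bar Y(\zeta_k(z),z)\}$ over patients $k$ with an observed exit. That patient's own factor changes by $O(1/n)$. Every other risk set changes by at most one member, so every other factor changes by $O(1/n^2)$. Each jump is therefore $O(1/n)$, with a constant depending only on $c$. The function $\widehat S^{\ip}$ is monotone.

Put $e_a=\widehat S_a^\nu-S_a$. Lemma~\ref{lem:parts}, applied in the variable $z$, gives $\int e_1\dee e_0=o_p(n^{-1/2})$. Expanding \eqref{eq:pi} and integrating by parts,
\[
\widehat\pi_t^\nu-\pi_t=\int e_1\dee F_0-\int e_0\dee F_1-\theta_1e_0(Q\tau)+o_p(n^{-1/2}).
\]
The expansion for $\widehat\pi_c^\nu$ interchanges the arms. By the delta method,
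\begin{equation}\label{eq:delta}
\widehat\Delta^\nu-\Delta=\int e_1\dee m_1-\int e_0\dee m_0+o_p(n^{-1/2}).
\end{equation}
Asymptotic normality follows from \eqref{eq:lin}.

\emph{Step 3: the variance.} Within an arm let $h(u)=\int M^\nu(u,z)\,m(\mathrm dz)$, so that $h(0)=\E X$ and $h(\tau)=X$. Up to sign, the influence function is
\begin{equation}\label{eq:psi}
\psi=\int_{(0,\tau]}\frac{\Ind{C\ge u}}{G(u)}\dee h(u).
\end{equation}
By (A2),
\[
\E\psi^2=\E\iint\frac{\mathrm dh(u)\dee h(v)}{G(u\wedge v)}
=\Var(X)+\int_0^\tau\E\{X-h(s)\}^2\dee\{1/G(s)\},
\]
where we used $1/G(u\wedge v)=1+\int\Ind{s<u\wedge v}\dee\{1/G(s)\}$.

Fix $u<\tau$. On $\{T_1\le u\}$ we have $h(u)=X$. On $\{T_1>u\}$ we have $M^\nu(u,z)=\mathrm I(A_z)P_u(V>z\mid A_z)$. Here $A_z=\{V(u)>z\}$ for $\nu=\sco$, and $A_z$ is the whole space for $\nu=\ip$. Put $\epsilon_z=\Ind{V>z}-M^\nu(u,z)$ and take $z\le z'$. The variable $\epsilon_{z'}$ vanishes off $A_{z'}$ and has $P_u$-mean zero, while $M^\nu(u,z)$ is constant on $A_{z'}$. Therefore
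\[
\E_u(\epsilon_z\epsilon_{z'})=\E_u(\Ind{V>z}\,\epsilon_{z'})=P_u(V>z')\{1-P_u(V>z\mid A_{z'})\}=k_u^\nu(z,z').
\]
So $\E\{X-h(u)\}^2=\Gamma^\nu(u)$, which proves \eqref{eq:var}.

\emph{Step 4: variance estimation.} With $\Lambda(u,z)=-\log S(u,z)$,
\[
\varphi^{\sco}(z)=-S(z)\int_0^\tau\frac{N(\mathrm du,z)-Y(u,z)\Lambda(\mathrm du,z)}{S(u,z)G(u)} .
\]
Uniform convergence of $\bar N$, $\bar Y$ and $\widehat S^{\sco}$, with integration by parts, gives $\max_i\sup_z|\widehat\varphi_i(z)-\varphi^{\sco}_i(z)|=o_p(1)$. Integration by parts also writes $\varphi^{\sco}(z)$ as the integral of $M^{\sco}(u\wedge C,z)$ against a fixed finite signed measure. Products of these bounded Donsker functions obey a uniform law of large numbers. Hence $\Pn\widehat\varphi(z)\widehat\varphi(z')$ converges uniformly to the continuous function $\E\varphi^{\sco}(z)\varphi^{\sco}(z')$. The measures $\widehat m$ have variation $O_p(1)$, and their distribution functions converge uniformly to that of $m$. The double integrals therefore converge, and $\widehat\sigma^2_{\sco}$ is consistent.
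\end{proof}

\section{Proofs of Proposition~\ref{prop:pd} and Theorem~\ref{thm:pd}}\label{app:pd}

\begin{proof}[Proof of Proposition~\ref{prop:pd}]
(a) Condition \eqref{eq:PD} is automatic if $z'\le\tau$, and also if $\{V>z\}\subseteq\{V(u)>z'\}$. In the remaining cases the conditioning event is $\{T_1>u,T_2>t\}$ for some $t\le u$, and either $z\le\tau$ or $z=\tau+s$ with $s<t$. For $z\le\tau$ the condition is trivial if $z<u$, and otherwise it is \eqref{eq:rti} with $v=z$. For $z=\tau+s$, \eqref{eq:rti} gives
\[
P_u(V>z\mid T_2>t)=P_u(T_1>\tau\mid T_2>t)\ge P_u(T_1>\tau)\ge P_u(V>z).
\]
This proves the equivalence. If the survival copula $\mathcal C(x,y)$ is concave in $x$, then $\mathcal C(x,y)/x$ is nonincreasing in $x$, because $\mathcal C(0,y)=0$. This gives \eqref{eq:rti}.

(b) Let $\bar F$ be the joint survival function and let $\mathbf c=(u,0,\dots,0)$. By \eqref{eq:orthant}, the intersections of $\{V>z\}$ and $\{V(u)>z'\}$ with $\{T_1>u\}$ are upper orthants, with corners $\mathbf a,\mathbf b\ge\mathbf c$. Then
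\[
\bar F(\mathbf a\vee\mathbf b)\bar F(\mathbf c)\ge\bar F(\mathbf a\vee\mathbf b)\bar F(\mathbf a\wedge\mathbf b)\ge\bar F(\mathbf a)\bar F(\mathbf b),
\]
which is \eqref{eq:PD}. In a shared frailty model, $\bar F$ is a Laplace transform evaluated at a sum of cumulative hazards. Laplace transforms are log-convex, so $\log\bar F$ is supermodular.

(c) We use the following result \citep[see][Chapter~3]{robins1992,vdl2003}. Suppose a process with unspecified distribution is censored independently, with $G(\tau)>0$. For the mean of a bounded function $X$ of its history, the efficient influence function is \eqref{eq:psi} with $h(u)$ equal to the conditional mean of $X$ given the history to $u$. (This is the usual augmented form after integration by parts.) With independent components, \eqref{eq:orthant} shows that $M^{\sco}(u,z)$ is the conditional probability of $\{V>z\}$ given that history. By \eqref{eq:delta}, the full-data gradients of $\Delta$ are the centered versions of $X_1$ and $-X_0$. The claim follows.
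\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pd}]
For $z\le z'$,
\begin{equation}\label{eq:diff}
k_u^{\ip}(z,z')-k_u^{\sco}(z,z')=P_u(V>z')\bigl[P_u\{V>z\mid V(u)>z'\}-P_u(V>z)\bigr].
\end{equation}
The measures $m_a$ and $\mathrm d(1/G_a)$ are nonnegative, so (a) follows from Theorem~\ref{thm:clt}.

For (b), inequality \eqref{eq:rti} fails somewhere in the treatment arm. By continuity it fails by a fixed margin for all $(t,u,v)\in I_1\times I_2\times I_3$, where $I_1<I_2<I_3$ are short intervals in $(0,\tau)$. Let treatment censoring before $\tau$ have positive probability and be confined to $I_2$. Leave the controls uncensored, and give them three types:
\begin{itemize}
\item with probability $\varepsilon^2$, no event;
\item with probability $\varepsilon$, survival and a hospitalization uniform on $I_1$;
\item otherwise, a hospitalization uniform on an interval before $I_1$ and an independent death time uniform on $I_3$.
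\end{itemize}
This distribution satisfies \eqref{eq:rti}, because conditioning on $T_2>t$ removes all patients who will die before it removes any survivor.

For the net benefit, $m_1$ has mass $2-O(\varepsilon)$ on $I_3$, mass $2\varepsilon$ on $\tau+I_1$, and mass $\varepsilon^2$ at $2\tau$. Take $u\in I_2$. The difference \eqref{eq:diff} is zero on $I_3\times I_3$ and is at most a negative constant on $I_3\times(\tau+I_1)$. Apart from the mirror image of the latter set, all other pairs of thresholds have total mass $O(\varepsilon^2)$. Hence $\sigma^2_{\ip}-\sigma^2_{\sco}<0$ for small $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{lemma}\label{lem:key}
Let $W$ be a bounded random variable, and for each real $x$ let $A_x$ be an event containing $\{W>x\}$. Suppose that the integrand below, taken as zero when $P(W>x)=0$, is measurable. Then
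\begin{equation}\label{eq:key}
2\int_{-\infty}^{\infty}P(W>x)\,\E\{(x-W)_+\mid A_x\}\dee x\le\kappa\,\Var(W).
\end{equation}
\end{lemma}

\begin{proof}
By translation we may assume $\E W=0$. Write $W_+$ and $W_-$ for the positive and negative parts of $W$. Since $P(W>x)\le P(A_x)$, the range $x\le0$ contributes at most
\[
2\int_{-\infty}^0\E(x-W)_+\dee x=\E W_-^2 .
\]

For $x>0$ and $\lambda\ge0$ define
\[
\chi_x(\lambda)=\bigl(\sqrt{x+\lambda}-\sqrt{\kappa x}\bigr)_+^2 .
\]
Its derivative in $\lambda$ is $\chi_x'(\lambda)=\{1-\sqrt{\kappa x/(x+\lambda)}\}_+$. This is nondecreasing, so $\chi_x$ is convex.

Put $y=P(W>x)$, $B=A_x\cap\{W\le x\}$ and $b=P(B)$. The integrand vanishes unless $y,b>0$. In that case let $\lambda=\E(W_-\mid B)$. The integrand is then at most $yb(x+\lambda)/(y+b)$. By the Cauchy--Schwarz inequality,
\[
x+\lambda\le\bigl\{\sqrt{\kappa x}+\sqrt{\chi_x(\lambda)}\bigr\}^2\le\{y\kappa x+b\chi_x(\lambda)\}\Bigl(\frac1y+\frac1b\Bigr).
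\]
Jensen's inequality gives $b\chi_x(\lambda)\le\E\{\chi_x(W_-);B\}\le\E\chi_x(W_-)$. The integrand is therefore at most
\begin{equation}\label{eq:point}
\kappa xP(W>x)+\E\chi_x(W_-).
\end{equation}

It remains to integrate $\chi_x$ over $x$. For $0<w<1$, the set $\{x>0:\kappa x/(x+\lambda)<w^2\}$ has length $\lambda w^2/(\kappa-w^2)$. Hence
\[
\int_0^\infty\chi_x'(\lambda)\dee x=\lambda\int_0^1\frac{w^2}{\kappa-w^2}\dee w
=\lambda\{\omega\operatorname{artanh}(1/\omega)-1\}=\lambda(\kappa-1),
\]
where the last step uses $\tanh\omega=1/\omega$. As $\chi_x(0)=0$,
\begin{equation}\label{eq:chi}
2\int_0^\infty\chi_x(\lambda)\dee x=(\kappa-1)\lambda^2 .
\end{equation}
By \eqref{eq:point} and \eqref{eq:chi}, the left side of \eqref{eq:key} is at most $\E W_-^2+\kappa\E W_+^2+(\kappa-1)\E W_-^2=\kappa\E W^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} Fix an arm and $u<\tau$. Let $|m|$ be the total mass of $m$, and for $0\le x<|m|$ put $z(x)=\inf\{z:m((0,z])>x\}$. The map $z(\cdot)$ sends Lebesgue measure to $m$, and $\{V>z(x)\}=\{X>x\}$. Substitute in \eqref{eq:Gamma} and integrate out the smaller variable. This gives
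\begin{equation}\label{eq:quant}
\Gamma^{\sco}(u)=2P(T_1>u)\int_0^{|m|}P_u(X>x)\,\E_u\{(x-X)_+\mid V(u)>z(x)\}\dee x .
\end{equation}
The conditioning event contains $\{X>x\}$, because $V(u)\ge V$. Also $k^{\ip}_u$ is the $P_u$-covariance function of $\Ind{V>z}$, so $\Gamma^{\ip}(u)=P(T_1>u)\Var_u(X)$. Lemma~\ref{lem:key} yields $\Gamma^{\sco}(u)\le\kappa\Gamma^{\ip}(u)$, and \eqref{eq:var} gives the bound.

\emph{Sharpness.} Rescale time so that $\tau=4$, and define
\[
y(x)=\Bigl(\sqrt{\frac{1+x}{\kappa x}}-1\Bigr)_+,\qquad J=2\int_0^\infty xy(x)\dee x<\infty .
\]
The function $y$ decreases continuously and vanishes from $1/(\kappa-1)<3$ onward. Direct substitution shows that
\begin{equation}\label{eq:equal}
\frac{(1+x)y(x)}{1+y(x)}=\kappa xy(x)+\chi_x(1).
\end{equation}

Controls are uncensored. One quarter of them die at a time uniform on $(3,4)$. The others survive and are hospitalized at a time uniform on $(0,1)$. A treated patient dies with probability $\varepsilon$, without hospitalization, at a time uniform on $(2,3)$. Otherwise the patient survives and is hospitalized in $(0,1)$. Treatment censoring before $\tau$ is confined to $(1,2)$.

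For the net benefit, $W=2X_1-1$ equals $-1$ for a treated patient who dies and $3T_2$ for a survivor. Choose the distribution of the treated hospitalization times so that
\[
P_1(W>x)=\varepsilon y_\varepsilon(x),\qquad y_\varepsilon(x)=\min\{y(x),(1-\varepsilon)/\varepsilon\},\quad x>0 .
\]
Take $u\in(1,2)$ and write \eqref{eq:quant} on the scale of $W$. The conditioning event is the whole space for $-1<x<0$, and it is $\{W>x\}\cup\{W=-1\}$ for $x>0$. By monotone convergence, \eqref{eq:equal} and \eqref{eq:chi}, as $\varepsilon\to0$,
\[
\frac{4\Gamma_1^{\sco}(u)}{\varepsilon}=1-\varepsilon+2\int_0^\infty\frac{(1+x)y_\varepsilon(x)}{1+y_\varepsilon(x)}\dee x
\longrightarrow1+\kappa J+(\kappa-1)=\kappa(1+J).
\]
On the other hand, $4\Gamma_1^{\ip}(u)=\Var(W)\le\E W^2\le\varepsilon(1+J)$. Hence $\Gamma_1^{\sco}/\Gamma_1^{\ip}\to\kappa$.

These distributions have $\theta_a=0$. To meet (A3), mix a fraction $\eta>0$ of patients without events into each arm. For fixed $\varepsilon$, expression \eqref{eq:Gamma} is continuous at $\eta=0$, since the kernels are bounded and the relevant conditioning events have probability at least $\varepsilon(1-\eta)$. Both $\Gamma_1^\nu$ are constant on $(1,2)$. Thus $\sigma^2_{\sco}/\sigma^2_{\ip}\to\Gamma_1^{\sco}/\Gamma_1^{\ip}$ as $G_1(\tau)\to0$. Choosing $\varepsilon$, then $\eta$, then $G_1(\tau)$ small brings the variance ratio arbitrarily close to $\kappa$.
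\end{proof}

\section{Proof of Theorem~\ref{thm:null}}\label{app:null}

\begin{proof}
\emph{Upper bound.} With equal outcome distributions, $\alpha=\beta$ for all three summaries, so it suffices to take $\alpha=\beta=1$. Fix $u<\tau$, and put $s=P(T_1>u)$ and $\vartheta=\theta/s$. If $\vartheta=1$ both $\Gamma^\nu(u)$ vanish, so assume $\vartheta<1$.

Index the thresholds by $y=P_u(V>z)$. Let $\xi$ be the value of this index at $z=V$, with $\xi=0$ when $V=\infty$. Under $P_u$, $\xi$ has an atom of mass $\vartheta$ at zero and density one on $(\vartheta,1)$. Thresholds $z\le u$ contribute nothing to \eqref{eq:Gamma}. On the others, $m/s$ becomes $2\dee y$ on $(\vartheta,1)$ together with an atom of mass $\vartheta$ at $y=\vartheta$. Writing $A_y$ for the conditioning event in $k^\nu$,
\begin{equation}\label{eq:rank}
\frac{\Gamma^\nu(u)}{s^3}=\vartheta^3P_u(\xi>\vartheta\mid A_\vartheta)
+4\vartheta^2\,\E_u\{(\xi-\vartheta)_+\mid A_\vartheta\}
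+8\int_\vartheta^1y\,\E_u\{(\xi-y)_+\mid A_y\}\dee y .
\end{equation}
For IPCW every $A_y$ is the whole space, and \eqref{eq:rank} equals $(1-\vartheta^3)/3$.

In general $A_y$ contains $\{\xi\le y\}$ up to a null set. Let $p=P_u(A_y)$ and $b=2y-y^2$. The conditional mean is largest when the remaining mass $p-y$ lies at the largest values of $\xi$. Therefore
\begin{align}
2\E_u\{(\xi-y)_+\mid A_y\}-(1-y)^2
&\le\frac{(1-y)^2-(1-p)^2}{p}-(1-y)^2=\frac{(1-p)(p-b)}{p}\label{eq:bath}\\
&=1+b-p-\frac bp\le\ell(y):=\bigl(1-\sqrt{2y-y^2}\bigr)^2.\nonumber
\end{align}
The first term of \eqref{eq:rank} equals $\vartheta^3\{1-\vartheta/P_u(A_\vartheta)\}$, which is largest for IPCW. Since $\ell(1)=0$,
\[
\frac{\Gamma^{\sco}(u)-\Gamma^{\ip}(u)}{s^3}\le L(\vartheta):=2\vartheta^2\ell(\vartheta)+4\int_\vartheta^1y\ell(y)\dee y
=2\int_\vartheta^1y^2\{-\ell'(y)\}\dee y .
\]
The function $\ell$ is the square of a nonnegative convex function, so $-\ell'$ is nonincreasing. Its average with weight $y^2$ over $(\vartheta,1)$ is thus at most its average over $(0,1)$. That is, $L(\vartheta)\le(1-\vartheta^3)L(0)$. Using $\int_0^1y\sqrt{2y-y^2}\dee y=\pi/4-1/3$, we find $L(0)=19/3-2\pi$. It follows that
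\[
\Gamma^{\sco}(u)\le\{1+3L(0)\}\,\Gamma^{\ip}(u)=(20-6\pi)\,\Gamma^{\ip}(u),
\]
and \eqref{eq:var} gives the bound.

\emph{Lower bound.} Take $\tau=4$. In each arm, a fraction $d$ of the patients die in $(2,3)$ without hospitalization. The others survive and are hospitalized in $(0,1)$. Censoring before $\tau$ is confined to $(1,2)$. For $u\in(1,2)$ we have $p=\min(y+d,1)$, and \eqref{eq:bath} is an equality. Hence
\[
\frac{\Gamma^{\sco}(u)}{\Gamma^{\ip}(u)}=1+12\int_0^{1-d}\frac{y(1-p)(p-b)}{p}\dee y
=1-(1-d)^3(1+3d)+6d(2+d)(1-d^2+2d\log d).
\]
At $d=3/8$ this equals $1.1425\ldots$. As in Appendix~\ref{app:sharp}, add a small fraction of patients without events and let the common value $G(\tau)$ tend to zero.
\end{proof}

\section{Proof of Proposition~\ref{prop:ctw}}\label{app:ctw}

\begin{proof}
Take $\tau=4$. Controls are uncensored and never hospitalized. Half of them die at a time uniform on $(0,1)$, and the others survive. A treated patient has no event with probability $\eta$, and is otherwise hospitalized at a time uniform on $(1,2)$. Those hospitalized before $3/2$ die at an independent time uniform on $(3,4)$, and the others survive. Treatment censoring before $\tau$ is confined to $(2,3)$, with $G_1(\tau)=\gamma$. Conditions (A1)--(A3) and \eqref{eq:rti} hold.

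For a censored patient, $R^=$ is zero if the hospitalization precedes $3/2$ and one if it follows. Let $\widehat b$ be the fraction of controls who die, and $\widehat h$ the fraction of all treated patients hospitalized in $(3/2,2)$. Among uncensored treated patients, let $\widetilde h$ be the same fraction and $\widetilde d$ the fraction who die. The two estimates of the net benefit are
\[
\widehat\Delta^{\ip}=\widehat b-(1-\widehat b)(\widetilde d+\widetilde h),\qquad
\widehat\Delta^{\mathrm{ctw}}=\widehat\Delta^{\ip}+(1-\widehat b)(\widetilde h-\widehat h).
\]
Fix $\gamma$ and let $\eta\to0$. The asymptotic variance of $\widetilde d+\widetilde h$ tends to zero, so $\sigma^2_{\ip}\to1/\rho_0$. The asymptotic variance of $\sqrt n(\widetilde h-\widehat h)$ tends to $(1/\gamma-1)/(4\rho_1)$, and this difference is independent of $\widehat b$. The variance ratio therefore tends to
\[
1+\frac{\rho_0}{16\rho_1}\Bigl(\frac1\gamma-1\Bigr),
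\]
which is unbounded as $\gamma\to0$.
\end{proof}

\end{document}
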